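# Stability of Excess Probabilities with Mixed-Integer Recourse via Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the stability theorem of Schultz and Tiedemann for minimizing an excess probability in a two-stage stochastic program. As in their work, the mixed-integer recourse problem is rational, complete, and dual feasible. Continuity of localized optimal values and upper semicontinuity of localized solution sets are obtained at measures with a density, and the Hölder estimate under a moment bound. The proof rests on one observation: whether the cost threshold is exceeded depends only on the rounded values of finitely many affine functions. We also show that the excess probability can be discontinuous in the first-stage decision even for a normal distribution, contrary to two statements of Schultz and Tiedemann. Under their condition on marginal densities, we prove that it is Lipschitz continuous whenever it is continuous.

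**Key Words.** Stochastic programming, excess probability, mixed-integer recourse, stability.

**AMS subject classifications.** 90C15, 90C11, 90C31.

## 1 Introduction

Schultz and Tiedemann [15] measure the risk of a first-stage decision by the probability that total costs exceed a given threshold. Their analysis culminates in a stability theorem, [15, Proposition 3.16], which describes how optimal values and solutions respond to a change of the probability distribution. The purpose of this paper is an elementary proof of that theorem, with the same assumptions and the same Hölder exponent.

The original argument starts from the structure theory of mixed-integer value functions [1, 4]. It then uses set-theoretic limits, Rubin's theorem on image measures, a separation lemma for hyperplanes, a bound on the number of cells of an arrangement, and Berge's theory. Claus, Krätschmer, and Schultz [7] later unified the qualitative analysis for convex risk functionals, a class that excludes the excess probability. They too rely on [1, 4] and on joint continuity in the decision and the measure. Quantitative results for expected costs can be found in [9, 11, 14].

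We replace this machinery by a single rounding step. It shows that the excess event is a union of cells in a translate of one fixed grid. Qualitative stability follows because the walls of the grid carry little mass, and the Hölder estimate follows because a unit cube meets boundedly many cells. Apart from basic measure theory, we use only textbook linear programming and the fact that the Prokhorov metric induces weak convergence.

Our proof also closes a gap. The joint continuity invoked in [15] can fail under the assumptions of the stability theorem, and the last assertion of Proposition 3.3 and Proposition 3.6 of [15] are false as stated. The stability theorem survives, since lower semicontinuity in the decision and uniform convergence in the measure suffice for it.

Several ingredients are borrowed. Rounding the right-hand side of an integral system goes back to Chvátal [6]. Blair and Jeroslow [5] and Basu, Martin, Ryan, and Wang [2] use iterated rounding to describe value functions and projections of mixed-integer sets. We need only the first step of such a description. Deriving uniform convergence from the mass near boundaries is the idea of Billingsley and Topsøe [3], and comparing problems through the uniform distance of their objectives is standard [9]. The truncation in Proposition 3.3 and the treatment of monotone tails in Section 4 follow [15]; see also [13, 14]. What we add is the use of the rounding formula in this analysis, and the correction in Section 4.

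Section 2 fixes the setting. Section 3 contains the complete proof of the stability theorem, which appears as Proposition 3.4. Section 4, which is not needed for that proof, gives the counterexample and the corrected Lipschitz result.

## 2 Excess Probabilities with Mixed-Integer Recourse

The second-stage value function is

$$\Phi(t):=\inf\{q^Ty+q'^Ty' : Wy+W'y'=t,\ y\in\mathbb Z_+^{\bar m},\ y'\in\mathbb R_+^{m'}\},\qquad t\in\mathbb R^s. \tag{1}$$

The following assumptions, taken from the stability theorem in [15], are in force throughout:

- **(A1)** $W(\mathbb Z_+^{\bar m})+W'(\mathbb R_+^{m'})=\mathbb R^s$;
- **(A2)** there is a $u\in\mathbb R^s$ with $W^Tu\le q$ and $W'^Tu\le q'$;
- **(A3)** $W,W',q,q'$ are rational.

They give $u^Tt\le\Phi(t)<\infty$ for all $t$. Fix $c\in\mathbb R^m$, a real $s\times m$ matrix $T$, a threshold $\varphi_o\in\mathbb R$, and a nonempty closed set $X\subseteq\mathbb R^m$. Let $\mathcal P(\mathbb R^s)$ be the space of Borel probability measures with the topology of weak convergence. For $x\in\mathbb R^m$ and $\mu\in\mathcal P(\mathbb R^s)$ put

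$$M(x):=\{h\in\mathbb R^s: c^Tx+\Phi(h-Tx)>\varphi_o\},\qquad Q_{\mathbb P}(x,\mu):=\mu(M(x)).$$

We study the problem $P(\mu)$ of minimizing $Q_{\mathbb P}(\cdot,\mu)$ over $X$. For $V\subseteq\mathbb R^m$, its localized optimal value and solution set are

$$\varphi_V(\mu):=\inf\{Q_{\mathbb P}(x,\mu):x\in X\cap\operatorname{cl}V\},$$
$$\Psi_V(\mu):=\{x\in X\cap\operatorname{cl}V:Q_{\mathbb P}(x,\mu)=\varphi_V(\mu)\}.$$

Following Robinson [10], we call $\Psi_V(\mu)$ a complete local minimizing set (CLM set) with respect to $V$ if $V$ is open and $\emptyset\ne\Psi_V(\mu)\subseteq V$.

The matrix $W'$ has rank $s$, since otherwise (A1) would cover $\mathbb R^s$ by countably many translates of a proper subspace. Hence the nonempty polyhedron $\{u:W'^Tu\le q'\}$ has vertices $d_1,\dots,d_K$, and these are rational. By Weyl's theorem there are nonzero rational vectors $d_{K+1},\dots,d_{K_o}$, possibly none, with

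$$W'(\mathbb R_+^{m'})=\{t:d_k^Tt\le0\ \text{ for }K<k\le K_o\}.$$

For $t$ in this cone, linear programming duality gives

$$\min\{q'^Ty':W'y'=t,\ y'\ge0\}=\max_{k\le K}d_k^Tt, \tag{2}$$

with the minimum attained; see [12, Chapters 7 and 8] for these facts. Put $I:=\{k:d_k\neq0\}$. At most one index lies outside $I$, and it belongs to a vertex.

We use two distances between measures. The first is the discrepancy of [15],

$$\alpha_{\mathcal B_o}(\mu,\nu):=\sup_{B\in\mathcal B_o}|\mu(B)-\nu(B)|,$$

where $\mathcal B_o$ consists of all intersections of closed halfspaces with outer normals among $\pm d_k$, $k\in I$. The second is the Prokhorov metric

$$\pi(\mu,\nu):=\inf\{\varepsilon>0:\nu(A)\le\mu(A^\varepsilon)+\varepsilon\ \text{ for all Borel sets }A\},$$

where $A^\varepsilon$ is the open $\varepsilon$-neighborhood of $A$ in the Euclidean norm $\|\cdot\|$. It metrizes weak convergence [8, Section 11.3]. Finally, for $a,C>0$, let $\Delta_{a,C}(\mathbb R^s)$ be the set of all $\nu\in\mathcal P(\mathbb R^s)$ with $\int\|h\|^a\,\nu(dh)\le C$.

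## 3 Structure and Stability

Let $N$ be a positive integer. Let $D$ be the matrix with rows $D_k:=Nd_k^T$, $k=1,\dots,K_o$, and let $e$ be the vector with $e_k:=N$ for $k\le K$ and $e_k:=0$ for $k>K$. By (A3) we can fix $N$ so that $D$ and $G:=DW-eq^T$ have integer entries. Put

$$S:=\{z\in\mathbb Z^{K_o}:z\le Gy\ \text{ for some }y\in\mathbb Z_+^{\bar m}\}.$$

Inequalities between vectors and the ceiling $\lceil\cdot\rceil$ are understood componentwise.

**Lemma 3.1** *The function $\Phi$ is lower semicontinuous, the infimum in (1) is attained, and for all $t\in\mathbb R^s$ and $r\in\mathbb R$*

$$\Phi(t)\le r\iff\lceil Dt-re\rceil\in S. \tag{3}$$

**Proof:** Let $E$ be the set of pairs $(t,r)$ for which (1) has a feasible point of cost at most $r$. By (2), a vector $y\in\mathbb Z_+^{\bar m}$ can be completed to such a point exactly when

$$D(t-Wy)\le(r-q^Ty)e,\qquad\text{that is,}\qquad Dt-re\le Gy.$$

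Since $Gy$ is integral, the left-hand side of the last inequality may be rounded up. Thus $(t,r)\in E$ if and only if $\lceil Dt-re\rceil\in S$.

If $\lceil v\rceil\notin S$, then every $v'$ near $v$ satisfies $\lceil v'\rceil\ge\lceil v\rceil$, and hence $\lceil v'\rceil\notin S$. So $E$ is closed. It therefore equals the epigraph of $\Phi$, which gives all three assertions. $\square$

With the affine map $b(x):=(c^Tx-\varphi_o)e-DTx$, formula (3) becomes

$$M(x)=\{h\in\mathbb R^s:\lceil Dh+b(x)\rceil\notin S\}. \tag{4}$$

By lower semicontinuity of $\Phi$, if $x_n\to x$ then each $h\in M(x)$ lies in $M(x_n)$ for all large $n$. Fatou's lemma thus shows that $Q_{\mathbb P}(\cdot,\nu)$ is lower semicontinuous for every $\nu$.

No further property of $S$ is needed. We derive from (4) two bounds for

$$\delta(\mu,\nu):=\sup_{x\in\mathbb R^m}|Q_{\mathbb P}(x,\mu)-Q_{\mathbb P}(x,\nu)|.$$

The first rests on the following fact about real numbers:

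$$\lceil v\rceil\ne\lceil v'\rceil\ \Longrightarrow\ \operatorname{dist}(v,\mathbb Z)\le|v-v'|. \tag{5}$$

Put $\Lambda:=\max_k\|D_k\|$ and

$$w_\mu(\varepsilon):=\sum_{k\in I}\ \sup_{\beta\in\mathbb R}\ \mu\big(\{h:\operatorname{dist}(D_kh+\beta,\mathbb Z)\le\varepsilon\}\big).$$

**Proposition 3.2** *For all $\mu,\nu\in\mathcal P(\mathbb R^s)$ and $\varepsilon>\pi(\mu,\nu)$,*

$$\delta(\mu,\nu)\le\varepsilon+w_\mu(\Lambda\varepsilon). \tag{6}$$

*If $\mu$ has a density, then $\delta(\mu,\nu)\to0$ as $\nu\to\mu$ weakly.*

**Proof:** Let $A$ be $M(x)$ or its complement, and let $h\in A^\varepsilon\setminus A$. Choose $h'\in A$ with $\|h-h'\|<\varepsilon$. By (4), the vectors $\lceil Dh+b(x)\rceil$ and $\lceil Dh'+b(x)\rceil$ differ in some component $k$, and necessarily $k\in I$. By (5), $D_kh+b_k(x)$ is within $\Lambda\varepsilon$ of an integer. Therefore

$$\nu(A)\le\mu(A^\varepsilon)+\varepsilon\le\mu(A)+w_\mu(\Lambda\varepsilon)+\varepsilon.$$

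The two choices of $A$ give (6).

If $\mu$ has a density, then each $D_kh$ with $k\in I$ has a density $\theta_k$ on $\mathbb R$. The function $\bar\theta_k(\tau):=\sum_{n\in\mathbb Z}\theta_k(\tau+n)$ has period 1 and integral 1 over a period, and

$$w_\mu(\varepsilon)\le\sum_{k\in I}\ \sup_{\beta\in[0,1]}\int_{\beta-\varepsilon}^{\beta+\varepsilon}\bar\theta_k(\tau)\,d\tau. \tag{7}$$

The right-hand side tends to 0 with $\varepsilon$, by absolute continuity of the integral. Now apply (6). $\square$

The second bound comes from counting. Put $\kappa:=\prod_k(1+\|D_k\|_1)$.

**Proposition 3.3** *For all $\mu,\nu\in\Delta_{a,C}(\mathbb R^s)$,*

$$\delta(\mu,\nu)\le(4^s\kappa+C)\,\alpha_{\mathcal B_o}(\mu,\nu)^{\frac a{s+a}}.$$

**Proof:** Fix $x$ and write $\alpha:=\alpha_{\mathcal B_o}(\mu,\nu)\le1$. By (4), $M(x)$ is a disjoint union of cells, by which we mean nonempty sets of the form $\{h:\lceil Dh+b(x)\rceil=z\}$. Such a cell is the increasing union over $n\in\mathbb N$ of the sets

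$$\{h:z_k-1+\tfrac1n\le D_kh+b_k(x)\le z_k\ \text{ for all }k\in I\}\in\mathcal B_o.$$

So its masses under $\mu$ and $\nu$ differ by at most $\alpha$.

On a unit cube, $D_kh$ ranges over an interval of integer length $\|D_k\|_1$, so $\lceil D_kh+b_k(x)\rceil$ takes at most $1+\|D_k\|_1$ values. Hence, for an integer $R\ge1$, at most $\kappa(2R)^s$ cells meet $[-R,R]^s$. By Markov's inequality, the union of the other cells has mass at most $CR^{-a}$ under either measure. Consequently,

$$|\mu(M(x))-\nu(M(x))|\le\kappa(2R)^s\alpha+CR^{-a}.$$

If $\alpha=0$, let $R\to\infty$. Otherwise take $R:=\lceil\alpha^{-1/(s+a)}\rceil\le2\alpha^{-1/(s+a)}$. $\square$

We arrive at the stability theorem, [15, Proposition 3.16].

**Proposition 3.4** *Assume (A1)–(A3). Let $\mu\in\mathcal P(\mathbb R^s)$ have a density, and let $\Psi_V(\mu)$ be a CLM set for $P(\mu)$ with respect to a bounded open set $V$. Then:*

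*(i) $\varphi_V$ is continuous at $\mu$.*

*(ii) $\Psi_V$ is Berge upper semicontinuous at $\mu$: for each open $\mathcal O\supseteq\Psi_V(\mu)$, we have $\Psi_V(\nu)\subseteq\mathcal O$ for all $\nu$ in a neighborhood of $\mu$.*

*(iii) For all $\nu$ in a neighborhood of $\mu$, the set $\Psi_V(\nu)$ is a CLM set for $P(\nu)$ with respect to $V$.*

*(iv) For all $a,C>0$ and all $\nu,\nu'\in\Delta_{a,C}(\mathbb R^s)$, with or without densities,*

$$|\varphi_V(\nu)-\varphi_V(\nu')|\le(4^s\kappa+C)\,\alpha_{\mathcal B_o}(\nu,\nu')^{\frac a{s+a}}.$$

**Proof:** The set $Y:=X\cap\operatorname{cl}V$ is nonempty and compact. Taking infima over $Y$ gives $|\varphi_V(\nu)-\varphi_V(\nu')|\le\delta(\nu,\nu')$ for any two measures. So (i) follows from Proposition 3.2, and (iv) from Proposition 3.3.

For (ii), note that the lower semicontinuous function $Q_{\mathbb P}(\cdot,\mu)$ exceeds $\varphi_V(\mu)$ on the compact set $Y\setminus\mathcal O$. It is therefore at least $\varphi_V(\mu)+3\eta$ there, for some $\eta>0$. By Proposition 3.2, $\delta(\mu,\nu)\le\eta$ for $\nu$ near $\mu$. For such $\nu$ and all $x\in Y\setminus\mathcal O$,

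$$Q_{\mathbb P}(x,\nu)\ge\varphi_V(\mu)+2\eta>\varphi_V(\nu).$$

Hence $\Psi_V(\nu)\subseteq\mathcal O$.

For (iii), apply (ii) with $\mathcal O=V$. The set $\Psi_V(\nu)$ is nonempty because $Q_{\mathbb P}(\cdot,\nu)$ is lower semicontinuous and $Y$ is nonempty and compact. $\square$

## 4 Lipschitz Continuity in the First-Stage Decision

In this section $\mu$ is fixed, and we write $Q_{\mathbb P}(x)$ for $Q_{\mathbb P}(x,\mu)$. The distributional assumption of [15, Proposition 3.6] amounts to the following.

- **(B)** Under $\mu$, each nonzero linear form of $h$ has a bounded density that, for some $\tau_o>0$, is nondecreasing on $(-\infty,-\tau_o]$ and nonincreasing on $[\tau_o,\infty)$.

That proposition asserts that (A1)–(A3) and (B) make $Q_{\mathbb P}$ Lipschitz continuous on bounded sets. The last part of [15, Proposition 3.3] asserts continuity whenever $\mu$ has a density. One example refutes both statements.

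**Example 4.1** Let all dimensions be 1, and take $W=q=c=T=1$, $W'=-1$, $q'=0$, and $\varphi_o=0$. Let $\mu$ be the standard normal distribution. Then (A1)–(A3) and (B) hold, and $\Phi(t)=\max\{0,\lceil t\rceil\}$. We find

$$Q_{\mathbb P}(0)=\mu((0,\infty))=\tfrac12,\qquad Q_{\mathbb P}(x)=1\quad\text{for all }x>0.$$

With $X=[0,1]$ and $V=(-1,2)$, all assumptions of Proposition 3.4 hold, and the objective jumps at its unique minimizer.

Here $0$ is a vertex of $\{u:W'^Tu\le q'\}$. This case is set aside in the proof of [15, Lemma 3.5], because the corresponding inequality does not involve $h$. It does involve $x$, however, and this produces the jump. Say that $\Phi$ has a *plateau* if it is constant on some nonempty open set.

**Proposition 4.2** *Assume (A1)–(A3) and (B).*

*(i) There is an $L>0$ such that $|Q_{\mathbb P}(x)-Q_{\mathbb P}(x')|\le L\|x-x'\|$ whenever the restriction of $Q_{\mathbb P}$ to the segment $[x,x']$ is continuous.*

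*(ii) $Q_{\mathbb P}$ is Lipschitz continuous on all of $\mathbb R^m$ if $c=0$, or if all $d_k$ are nonzero, or if $\Phi$ has no plateau.*

*(iii) If $c\ne0$, $\Phi$ has a plateau, and $\mu$ gives positive mass to every nonempty open set, then $Q_{\mathbb P}$ is not continuous.*

**Proof:** For $k\in I$, choose the density $\theta_k$ of $D_kh$ as in (B). Its value at a point $\tau$ with $|\tau|\ge\tau_o+1$ is at most its integral over the adjacent unit interval on the side of the origin. For points in a fixed translate of $\mathbb Z$ these intervals do not overlap, and at most $2\tau_o+3$ points remain. Hence $\bar\theta_k\le1+(2\tau_o+3)\sup\theta_k$. By (7) there is a $\gamma>0$ with

$$w_\mu(\varepsilon)\le\gamma\varepsilon\qquad\text{for all }\varepsilon\ge0. \tag{8}$$

To prove (i), put $\sigma(x):=\lceil N(c^Tx-\varphi_o)\rceil$ if some $d_k$ vanishes, and $\sigma(x):=0$ otherwise. In the first case, $\sigma(x)$ is the one component of $\lceil Dh+b(x)\rceil$ with index outside $I$.

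Suppose that $\sigma(x)=\sigma(x')$. If $h$ belongs to exactly one of $M(x)$ and $M(x')$, then by (4) the two rounded vectors differ in a component $k\in I$. So (5) and (8) give

$$|Q_{\mathbb P}(x)-Q_{\mathbb P}(x')|\le w_\mu(\|b(x)-b(x')\|_\infty)\le L\|x-x'\|, \tag{9}$$

with $L$ independent of $x$ and $x'$. An arbitrary segment splits into finitely many subsegments such that $\sigma$ is constant on the relative interior of each. If $Q_{\mathbb P}$ is continuous along the segment, then (9) extends to the endpoints of each subsegment. Summation yields (i).

In the first two cases of (ii), $\sigma$ is constant and (9) applies directly. Assume now that $\Phi$ has no plateau. By (i) it suffices to prove continuity at a given $x$. For $\mu$-almost every $h$, none of the numbers $D_kh+b_k(x)$, $k\in I$, is an integer. For such an $h$, choose an open ball $U\ni h-Tx$ and an open interval $J\ni\varphi_o-c^Tx$ such that $\lceil D_kt-re_k\rceil$ is constant on $U\times J$ for each $k\in I$.

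By (3), whether $\Phi(t)\le r$ holds for $(t,r)\in U\times J$ then depends on $r$ alone. If it failed for one $r\in J$ and held for another, then $\Phi(t)=\min\{r\in J:\Phi(t)\le r\}$ would be the same for all $t\in U$, giving a plateau. So the inequality holds everywhere or nowhere on $U\times J$. It follows that for all $x'$ near $x$, we have $h\in M(x')$ if and only if $h\in M(x)$. Dominated convergence now gives continuity at $x$.

For (iii), let $\Phi\equiv r$ on a nonempty open set $U$. Choose $x$ with $c^Tx+r=\varphi_o$, and put $x_n:=x+c/n$. The set $U+Tx$ is disjoint from $M(x)$, and every point of either set lies in $M(x_n)$ for all large $n$. By Fatou's lemma,

$$\liminf_{n\to\infty}Q_{\mathbb P}(x_n)\ge Q_{\mathbb P}(x)+\mu(U+Tx)>Q_{\mathbb P}(x).\qquad\square$$

**Remark 4.3** By (i), the conclusion of [15, Proposition 3.6] holds exactly for those instances in which $Q_{\mathbb P}$ is continuous, and it then holds with a global constant. For measures of full support satisfying (B), this happens if and only if $c=0$ or $\Phi$ has no plateau.

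**Remark 4.4** Plateaus do not affect the dependence on the measure. If $\mu$ satisfies (B) and $X\cap\operatorname{cl}V\ne\emptyset$, then (6) and (8) give

$$|\varphi_V(\mu)-\varphi_V(\nu)|\le(1+\gamma\Lambda)\,\pi(\mu,\nu)\qquad\text{for all }\nu\in\mathcal P(\mathbb R^s).$$

No moment bound is needed for this estimate.

## References

[1] Bank, B.; Mandel, R.: *Parametric Integer Optimization*, Akademie-Verlag, Berlin, 1988.

[2] Basu, A.; Martin, K.; Ryan, C.T.; Wang, G.: Mixed-integer linear representability, disjunctions, and Chvátal functions — modeling implications, arXiv:1711.07028, 2017.

[3] Billingsley, P.; Topsøe, F.: Uniformity in weak convergence, *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 7 (1967), 1-16.

[4] Blair, C.E.; Jeroslow, R.G.: The value function of a mixed integer program: I, *Discrete Mathematics* 19 (1977), 121-138.

[5] Blair, C.E.; Jeroslow, R.G.: The value function of an integer program, *Mathematical Programming* 23 (1982), 237-273.

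[6] Chvátal, V.: Edmonds polytopes and a hierarchy of combinatorial problems, *Discrete Mathematics* 4 (1973), 305-337.

[7] Claus, M.; Krätschmer, V.; Schultz, R.: Weak continuity of risk functionals with applications to stochastic programming, *SIAM Journal on Optimization* 27 (2017), 91-109; arXiv:1611.08434.

[8] Dudley, R.M.: *Real Analysis and Probability*, Wadsworth & Brooks/Cole, Pacific Grove, 1989.

[9] Rachev, S.T.; Römisch, W.: Quantitative stability in stochastic programming: the method of probability metrics, *Mathematics of Operations Research* 27 (2002), 792-818.

[10] Robinson, S.M.: Local epi-continuity and local optimization, *Mathematical Programming* 37 (1987), 208-222.

[11] Römisch, W.; Vigerske, S.: Quantitative stability of fully random mixed-integer two-stage stochastic programs, *Optimization Letters* 2 (2008), 377-388.

[12] Schrijver, A.: *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

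[13] Schultz, R.: Continuity properties of expectation functions in stochastic integer programming, *Mathematics of Operations Research* 18 (1993), 578-589.

[14] Schultz, R.: Rates of convergence in stochastic programs with complete integer recourse, *SIAM Journal on Optimization* 6 (1996), 1138-1152.

[15] Schultz, R.; Tiedemann, S.: Risk aversion via excess probabilities in stochastic programs with mixed-integer recourse, *SIAM Journal on Optimization* 14 (2003), 115-138. All statements and numbers cited here refer to the revised manuscript of February 11, 2003.
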